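# Polynomial Stability of Sequential Lateration and of Stress Minimization on Arbitrary Lateration Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential lateration reconstructs $n$ points from some of their distances by placing a small clique and then locating the other points one at a time. Arias-Castro and Vishwanath proved that it is stable on any lateration graph, with an exponentially large error constant and an exponentially small noise tolerance. We make both polynomial. Suppose that the landmarks of each node have width at least $h$, relative to the size of the configuration, and that each lateration is followed by one Gauss–Newton step. Then, on every lateration graph, and for all but a fraction $\delta$ of the configurations in any cube of side $h$, the error constant and the inverse noise tolerance are at most $(n/\delta)^{C\log(1/h)}$. A bound of the same form follows for stress minimization, at every noise level. The exponent has the optimal order, and the result is false if either the Gauss–Newton step or the exceptional set is removed.

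## 1 Introduction

Multidimensional scaling (MDS) asks for points in a Euclidean space whose distances match a list of measured dissimilarities. When only some pairs are measured, as in sensor network localization and molecular conformation [14], the points are often placed one after another. Each point then inherits the errors of its predecessors. We study how much these errors have to accumulate.

### 1.1 Setting

The data are a graph $\mathcal G=([n],\mathcal E)$ and dissimilarities
$$d_{ij}^2=\|x_i-x_j\|^2+\varepsilon_{ij},\qquad (i,j)\in\mathcal E. \tag{1.1}$$
The latent configuration $\mathbf x=(x_1,\dots,x_n)$ is scaled so that its points lie in the unit ball of $\mathbb R^p$. The noise is arbitrary and may depend on $\mathbf x$. We write $\|\varepsilon\|^2=\sum_{\mathcal E}\varepsilon_{ij}^2$. The *stress* of a configuration $\mathbf y$ is $\sum_{\mathcal E}(\|y_i-y_j\|^2-d_{ij}^2)^2$, and its error is
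$$\operatorname{dist}(\mathbf y,\mathbf x)^2=\min_g\sum_i\|y_i-g(x_i)\|^2,$$
where $g$ ranges over the rigid transformations, reflections included. The dimension $p\ge2$ is fixed. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line.

### 1.2 Methods

The usual approaches include classical scaling, stress minimization and semidefinite relaxation; see the survey [14]. Our subject is sequential lateration.

Following Aspnes et al. [5], $\mathcal G$ is a *lateration graph* if its nodes can be ordered so that the first $p+1$ form a clique, which we call the *seed*, and every later node has at least $p+1$ earlier neighbors. We label the nodes in such an order. For $k\ge p+2$ we fix a set $I_k$ of $p+1$ earlier neighbors of $k$, its *landmarks*, and for $k\le p+1$ we put $I_k=[p+1]$. These choices are regarded as part of the graph. The width of a set is the smallest thickness of a slab containing it, and we define
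$$\omega(\mathbf x)=\min_k\ \operatorname{width}\{x_i:i\in I_k\}.$$
This is positive when $\mathbf x$ is in general position, that is, when any $p+1$ of its points are affinely independent.

*Classical lateration* [7, 9] locates a node $k$ from its embedded neighbors $y_i$ by minimizing
$$\sum_i\big(\|y-y_i\|^2+t-d_{ki}^2\big)^2\quad\text{over }(y,t)\in\mathbb R^p\times\mathbb R. \tag{1.2}$$
This is linear least squares in $(y,\ t+\|y\|^2)$, and the solution is unique when the $y_i$ affinely span $\mathbb R^p$. *Plain sequential lateration* embeds a clique by classical scaling and then applies (1.2) repeatedly.

### 1.3 Contribution and content

Building on the one-step bounds of [3], Arias-Castro and Vishwanath [4, Theorem 2.1] showed that, on a lateration graph with $\mathbf x$ in general position, plain sequential lateration satisfies
$$\operatorname{dist}(\mathbf y,\mathbf x)^2\le A\|\varepsilon\|^2\quad\text{whenever }\|\varepsilon\|\le\sigma. \tag{1.3}$$
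Their values of $A$ and $\sigma^{-2}$ grow like $(1+C\alpha)^n$, where $\alpha\ge1$ is the largest squared aspect ratio of a landmark set. They are exponential even when all landmark sets are well shaped.

We replace the exponent $n$ by $O(\log n)$. The price is one refitting step per node and a small exceptional set of configurations, and we prove that neither can simply be dropped. Nothing further is assumed about the graph. For small noise, the constant we obtain is also, configuration by configuration, the best that any method can have.

To our knowledge, no subexponential bound was available for general lateration graphs. Anderson et al. [2] prove stability of stress minimization with unspecified constants, and Moore et al. [15] analyze flips in a single step. Javanmard and Montanari [11] obtain polynomial bounds for a semidefinite program on random geometric graphs. Such graphs are rich in overlapping cliques, whereas most nodes of a lateration graph need not lie in any triangle. In quantitative rigidity theory, the spectrum of the rigidity matrix is typically taken as an input [10] or optimized over configurations [12].

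Several ingredients are borrowed. Recomputing earlier positions to limit drift is established practice in geometric buildup [18, 19] and in robotics [13], and our treatment of that step is the standard Gauss–Newton argument. Discarding a small set of inputs is the viewpoint of smoothed analysis [16], here in the bounded-density form of [6]. The new ingredient is Lemma 2.3, a polynomial lower bound on the least nontrivial singular value of the rigidity matrix. Its proof uses small fractional moments, in the spirit of [1], and maximal volumes as substitutes for singular values, as in [8].

Section 2 contains the bound for sequential lateration and Section 3 the bound for stress minimization. Section 4 gives the lower bounds, and Section 5 lists what remains open.

## 2 Perturbation bound for sequential lateration

For $k\ge p+1$, let $f_k$ map a configuration of the first $k$ nodes to the squared lengths of the edges among them. Its Jacobian is the *rigidity matrix*,
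$$(J_k(\mathbf y)\mathbf u)_{ij}=2\langle y_i-y_j,\,u_i-u_j\rangle.$$
*Refitted sequential lateration* embeds the seed by classical scaling. For $k=p+2,\dots,n$, it then embeds node $k$ by (1.2), using all earlier neighbors. At the end of each stage $k\ge p+1$, it updates the points placed so far by
$$\mathbf y\leftarrow\mathbf y+J_k(\mathbf y)^\dagger\big(d^2-f_k(\mathbf y)\big). \tag{2.1}$$
Here $\dagger$ denotes the pseudoinverse and $d^2$ lists the corresponding squared dissimilarities. The total cost is $O(n^4)$ arithmetic operations.

The kernel of $J_k(\mathbf y)$ contains the space of trivial motions $\mathcal T(\mathbf y)=\{(\Omega y_i+b)_i:\Omega^\top=-\Omega,\ b\in\mathbb R^p\}$. With $\mathbf x$ restricted to its first $k$ points, put
$$s_k=\min\{\|J_k(\mathbf x)\mathbf u\|:\ \mathbf u\perp\mathcal T(\mathbf x),\ \|\mathbf u\|=1\},\qquad A_*(\mathbf x)=s_n^{-2}.$$

The number $A_*$ is a lower bound for every method. Indeed, the configurations congruent to $\mathbf x$ form a closed submanifold with tangent space $\mathcal T(\mathbf x)$, so as $t\downarrow0$,
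$$\operatorname{dist}\big(\mathbf x+t\mathbf u+o(t),\,\mathbf x\big)=t\min_{\boldsymbol\tau\in\mathcal T(\mathbf x)}\|\mathbf u-\boldsymbol\tau\|+o(t). \tag{2.2}$$
Let $\mathbf x$ be in general position and let $\mathbf u$ attain $s_n$. The exact distances of $\mathbf x+t\mathbf u$ have the form (1.1) with $\|\varepsilon\|=ts_n+O(t^2)$. Hence a method that is exact on noiseless data in general position can satisfy (1.3) only if $A\ge A_*(\mathbf x)$.

For $0<h\le1/2$, call a random configuration in the unit ball *$h$-diffuse* if its $np$ coordinates are independent, each with a density bounded by $1/h$.

**Theorem 2.1.** *Fix any lateration graph, let $\mathbf x$ be $h$-diffuse, let $\delta\in(0,1)$, and set*
$$K=(n/\delta)^{C\log(1/h)}.$$
*Outside a set of configurations of probability at most $\delta$, the following holds whenever $\omega(\mathbf x)\ge h$. We have $A_*(\mathbf x)\le K$. Moreover, for every $\gamma\in(0,1]$ and every noise with $\|\varepsilon\|\le\gamma/K$, the output of refitted sequential lateration satisfies*
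$$\operatorname{dist}(\mathbf y,\mathbf x)^2\le(1+\gamma)^2A_*(\mathbf x)\,\|\varepsilon\|^2\le4K\|\varepsilon\|^2.$$

For example, let $\mathbf x$ be uniform in a cube of side $h$ around an arbitrary configuration $\mathbf x^\circ$ with $\omega(\mathbf x^\circ)\ge(1+\sqrt p)h$. The width condition then holds throughout the cube. For fixed $h$, the constants $A$ and $1/\sigma$ are polynomial in $n$ on all but a fraction $1/n$ of the cube.

The theorem follows from a deterministic lemma and a probabilistic one. The first applies to every configuration in general position.

**Lemma 2.2.** *Suppose $\omega(\mathbf x)\ge h$, where $0<h\le1/2$. Then $s=\min\{1,s_{p+1},\dots,s_n\}$ is positive. If $\gamma\in(0,1]$ and $\|\varepsilon\|\le c\gamma h^4s^2/n$, every lateration in the refitted procedure has a unique solution, and the output satisfies $\operatorname{dist}(\mathbf y,\mathbf x)\le(1+\gamma)\|\varepsilon\|/s_n$.*

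**Lemma 2.3.** *For any lateration graph and any $h$-diffuse $\mathbf x$,*
$$\mathbb E\big[s_n^{-q}\,\mathbf 1\{\omega(\mathbf x)\ge h\}\big]\le Cn^2,\qquad q=\frac{c}{\log(1/h)}.$$

*Proof of Theorem 2.1.* The first $k$ nodes induce a lateration graph, so Lemma 2.3 applies to each $s_k$. Markov's inequality and a union bound give $\mathbb P(\omega(\mathbf x)\ge h,\ s<t)\le Cn^3t^q$ for $t\le1$. Take $t=(\delta/(Cn^3))^{1/q}$. If the constant in $K$ is large enough, then $t^{-2}\le K$ and $ch^4t^2/n\ge1/K$. Lemma 2.2 concludes. ∎

The width condition can be removed at a quasi-polynomial cost.

**Corollary 2.4.** *For any lateration graph and any $h$-diffuse $\mathbf x$, the conclusions of Theorem 2.1 hold with probability at least $1-2\delta$ for $K=\exp\big(C\log\frac n\delta\,\log\frac n{\delta h}\big)$.*

*Proof.* Let $a_0,\dots,a_p$ be the points of a landmark set. Let $D_j$ be the $j$th leading principal minor of the matrix with rows $a_i-a_0$, and let $D_0=1$. Then $D_j$ is affine in the $j$th coordinate of $a_j$, with slope $D_{j-1}$. Hence $\mathbb P(|D_j|<t|D_{j-1}|)\le2t/h$.

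Take $t=\delta h/(2pn)$. With probability at least $1-\delta$, all landmark simplices have volume at least $t^p/p!$. They lie in the unit ball, so their widths are at least $h'=c(\delta h/n)^p$. Since $\mathbf x$ is also $h'$-diffuse, Theorem 2.1 applies with $h'$. ∎

### 2.1 The refitting step

A simplex in the unit ball with width at least $h$ has heights at least $h$. Its barycentric coordinates $\lambda_i$ therefore satisfy $\|\nabla\lambda_i\|\le1/h$, and $|\lambda_i|\le C/h$ on the unit ball. Given numbers $\xi_{ij}=\xi_{ji}$ on the edges of the seed, the matrix
$$S(\xi)=-\tfrac12\sum_{i\ne j}\xi_{ij}\,\nabla\lambda_i\nabla\lambda_j^\top \tag{2.3}$$
satisfies $(x_i-x_j)^\top S(\xi)(x_i-x_j)=\xi_{ij}$ on the seed. By a dimension count, it is the only symmetric matrix that does.

*Proof of Lemma 2.2.* Suppose $J_k(\mathbf x)\mathbf u=0$. By the uniqueness in (2.3), $\mathbf u$ agrees with a trivial motion on the seed. It then agrees with it at each later node $j$ in turn, because the vectors $x_j-x_i$, $i\in I_j$, span $\mathbb R^p$. Thus $s>0$.

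We show by induction that the error at stage $k$ is at most $C\|\varepsilon\|/(h^2s)$ before the update (2.1), and at most $(1+\gamma)\|\varepsilon\|/s_k$ after it.

*Seed.* We have $\|S(\varepsilon)\|\le C\|\varepsilon\|/h^2\le1/2$. The points $(\mathrm{Id}+S(\varepsilon))^{1/2}x_i$ realize the seed dissimilarities exactly, so classical scaling returns a congruent copy of them. The error is at most $C\|\varepsilon\|/h^2$.

*Lateration.* All steps commute with rigid transformations. We may therefore assume that $\nu=(\sum_{i<k}\|y_i-x_i\|^2)^{1/2}\le2\|\varepsilon\|/s\le h/4$. The points $y_i$, $i\in I_k$, then have width at least $h/2$, so (1.2) has a unique solution $y_k$.

Let $r$ be the vector of residuals in (1.2) at $(x_k,0)$, and $r'$ the one at the minimizer. Then $\|r'\|\le\|r\|\le\|\varepsilon\|+5\nu$. Up to a term independent of $i$, we have $r_i-r_i'=2\langle y_k-x_k,y_i\rangle$. Comparing the largest and smallest of these numbers gives
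$$h\|y_k-x_k\|\le\sqrt2\,\|r-r'\|\le3(\|\varepsilon\|+5\nu).$$
This proves the bound before the update.

*Update.* Align $\mathbf y$ optimally with $\mathbf x$ and put $\mathbf e=\mathbf x-\mathbf y$. Optimality gives $\mathbf e\perp\mathcal T(\mathbf y)$. Since $\|\mathbf e\|\le C\|\varepsilon\|/(h^2s)$, for $c$ small enough we have
$$\|\mathbf e\|\le h/4,\qquad 2n\|\mathbf e\|\le\gamma s_k/4,\qquad n\|\mathbf e\|^2\le\gamma\|\varepsilon\|/4.$$
The inequality $\sum_{i<j}\|e_i-e_j\|^2\le n\|\mathbf e\|^2$ yields $\|f_k(\mathbf e)\|\le n\|\mathbf e\|^2$ and $\|J_k(\mathbf y)-J_k(\mathbf x)\|\le2n\|\mathbf e\|$.

The points of $\mathbf y$ affinely span $\mathbb R^p$, so $\dim\mathcal T(\mathbf y)=\dim\mathcal T(\mathbf x)$. By Weyl's inequality, $J_k(\mathbf y)$ has kernel exactly $\mathcal T(\mathbf y)$, and its nonzero singular values are at least $(1-\gamma/4)s_k$. In particular $J_k(\mathbf y)^\dagger J_k(\mathbf y)\mathbf e=\mathbf e$. Because
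$$d^2-f_k(\mathbf y)=\varepsilon+J_k(\mathbf y)\mathbf e+f_k(\mathbf e),$$
the updated configuration is $\mathbf x+J_k(\mathbf y)^\dagger(\varepsilon+f_k(\mathbf e))$. Its error is at most
$$\frac{1+\gamma/4}{1-\gamma/4}\cdot\frac{\|\varepsilon\|}{s_k}\le(1+\gamma)\frac{\|\varepsilon\|}{s_k}.\qquad∎$$

### 2.2 A potential built from volumes

Randomness alone does not prevent exponential growth, as random triangular matrices show [17]. What helps here is that each node brings $p$ unknowns and $p+1$ equations. Placing a node magnifies a few directions of error by a bounded factor $L$, while the spare equation removes one direction altogether. If sizes are counted through their $q$th powers, the relative cost of the magnification is about $q\log L$, whereas the relative gain from the removal does not vanish as $q\to0$. We now define a potential that makes this precise.

Let $H$ be a finite-dimensional Euclidean space and let $0<q\le1/2$. Write $\operatorname{vol}(a_1,\dots,a_j)=\|a_1\wedge\dots\wedge a_j\|$, with value $1$ for the empty tuple. For a finite family $\mathcal A\subset H$, define
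$$\varphi_{\mathcal A}(t)=\max_{j\ge0}\ \max_{a_1,\dots,a_j\in\mathcal A}\log\frac{\operatorname{vol}(a_1,\dots,a_j)}{t^j},\qquad \Phi(\mathcal A)=q^2\int_0^\infty\varphi_{\mathcal A}(t)\,t^{q-1}\,dt.$$
For $L\ge1$, write $\mathcal B\prec_L\mathcal A$ if each element of $\mathcal B$ is a linear combination of elements of $\mathcal A$ whose coefficients have absolute sum at most $L$. Linear maps preserve this relation.

**Lemma 2.5.**

(a) *We have $\max_{a\in\mathcal A}\|a\|^q\le\Phi(\mathcal A)\le\sum_{a\in\mathcal A}\|a\|^q$ and $\Phi(\mathcal A\cup\mathcal B)\le\Phi(\mathcal A)+\Phi(\mathcal B)$. Orthogonal projections do not increase $\Phi$. If $\mathcal B\prec_L\mathcal A$, then $\Phi(\mathcal B)\le L^q\Phi(\mathcal A)$.*

(b) *If $\mathcal M\prec_L\mathcal A$ and $P$ is the orthogonal projection onto $\mathcal M^\perp$, then*
$$\Phi(P\mathcal A)\le\Phi(\mathcal A)-L^{-q}\Phi(\mathcal M).$$

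(c) *If $\mathcal D\prec_L\mathcal A$ and $\mathcal R\subset\mathcal A$ has at most $r$ elements, then*
$$\Phi\big(\mathcal A\cup(\mathcal R+\mathcal D)\big)\le\Phi(\mathcal A)+q\big(4\log(2L)+2r\big)\Phi(\mathcal D).$$

*Proof.* (a) Integration gives $\Phi(\{a\})=\|a\|^q$. Volume is submultiplicative under concatenation of tuples, and projections do not increase it. It is also a seminorm in each argument, so $\mathcal B\prec_L\mathcal A$ implies $\varphi_{\mathcal B}(t)\le\varphi_{\mathcal A}(t/L)$. All the claims follow.

(b) For $m_1,\dots,m_j\in\mathcal M$ and $a_1,\dots,a_k\in\mathcal A$,
$$\operatorname{vol}(m_1,\dots,m_j)\operatorname{vol}(Pa_1,\dots,Pa_k)\le\operatorname{vol}(m_1,\dots,m_j,a_1,\dots,a_k)\le L^jt^{j+k}e^{\varphi_{\mathcal A}(t)}.$$
Hence $\varphi_{\mathcal M}(Lt)+\varphi_{P\mathcal A}(t)\le\varphi_{\mathcal A}(t)$, and we integrate.

(c) Let $\mathcal D'=\mathcal D\cup(\mathcal D-\mathcal D)$ and $\mathcal B=\mathcal A\cup\mathcal D'$. Take a tuple attaining $\varphi_{\mathcal B}(t)$, and let $d_1,\dots,d_j\in\mathcal D'$ be its entries outside $\mathcal A$. Since $\mathcal D'\prec_{2L}\mathcal A$,
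$$\varphi_{\mathcal B}(t)\le\varphi_{\mathcal A}(t)+j\log(2L).$$
Submultiplicativity and $\varphi_{\mathcal B}\ge\varphi_{\mathcal A}$ force $\operatorname{vol}(d_1,\dots,d_j)\ge t^j$. Therefore $j\le q\,\varphi_{\mathcal D'}(te^{-1/q})$. Integrating, and using $\Phi(\mathcal D')\le2^q\Phi(\mathcal D)$, we get
$$\Phi(\mathcal B)\le\Phi(\mathcal A)+e\,q\log(2L)\,\Phi(\mathcal D')\le\Phi(\mathcal A)+4q\log(2L)\,\Phi(\mathcal D). \tag{2.4}$$

Now take a $k$-tuple from $\mathcal A\cup(\mathcal R+\mathcal D)$, and write each entry outside $\mathcal A$ as $a+d$ with $a\in\mathcal R$ and $d\in\mathcal D$. Among entries with the same $a$, subtract one from the others. The wedge product is unchanged. All entries now lie in $\mathcal B$, except for at most $r$ of the form $a+d$.

Expand these by multilinearity and put $\Delta=\max_{d\in\mathcal D}\|d\|$. A term in which $i$ of the $d$'s are selected has all its entries in $\mathcal B$, so its volume is at most $t^ke^{\varphi_{\mathcal B}(t)}$. By submultiplicativity, the volume is also at most $\Delta^it^{k-i}e^{\varphi_{\mathcal B}(t)}$. Summing the terms gives
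$$\varphi_{\mathcal A\cup(\mathcal R+\mathcal D)}(t)\le\varphi_{\mathcal B}(t)+r\log\big(1+\min\{1,\Delta/t\}\big).$$
Finally,
$$q^2\int_0^\infty\min\{1,\Delta/t\}\,t^{q-1}\,dt=\frac{q\Delta^q}{1-q}\le2q\,\Phi(\mathcal D).$$
Together with (2.4), this proves (c). ∎

### 2.3 Conditioning of the rigidity matrix

*Proof of Lemma 2.3.* Let $\mathcal E_0$ consist of the seed edges and the edges $(k,i)$ with $k\ge p+2$ and $i\in I_k$. Thus $|\mathcal E_0|\le(p+1)n$. Let $H=\mathbb R^{\mathcal E_0}$.

We identify a linear functional of $\xi\in H$ with a vector of $H$. A vector, matrix or affine map that depends linearly on $\xi$ is identified with the family of its coefficients. Let $\Xi$ be the family of all coordinates $\xi_{ij}$, and let $\Xi_k=\{\xi_{ki}:i\in I_k\}$.

We write $\prec$ for $\prec_{h^{-C}}$. This relation will be composed only a bounded number of times, so a single $L=h^{-C}$, independent of $n$ and $q$, serves for all the relations below.

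**Step 1: linearized lateration.** We define vectors $u_k\in\mathbb R^p$ that depend linearly on $\xi$, for as long as the landmark simplices involved have width at least $h$. On the seed, $u_k=S(\xi)x_k$. For any $k$, let $\lambda_i$, $i\in I_k$, be the barycentric coordinates of its landmark simplex. Let
$$F_k(\cdot)=\sum_{i\in I_k}\lambda_i(\cdot)\,u_i$$
be the affine interpolant, and let $S_k$ be the symmetric part of its linear part. For $k\ge p+2$, define $u_k$ and a scalar $m_k$ by
$$\langle x_k-x_i,\,u_k-u_i\rangle=\xi_{ki}+m_k,\qquad i\in I_k. \tag{2.5}$$
Put $w_k=u_k-F_k(x_k)$ and $\beta_i=(x_k-x_i)^\top S_k(x_k-x_i)-\xi_{ki}$. Then (2.5) reads $m_k+\langle x_i-x_k,w_k\rangle=\beta_i$. Its unique solution is $w_k=\sum_i\beta_i\nabla\lambda_i$ and
$$m_k=\sum_i\lambda_i(x_k)\beta_i=-x_k^\top S_kx_k+\sum_i\lambda_i(x_k)\big(x_i^\top S_kx_i-\xi_{ki}\big). \tag{2.6}$$
As a function of $x_k$, the right-hand side is a polynomial with quadratic part $-S_k$ and with value $-\xi_{ki}$ at $x_i$. The formulas also give
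$$F_k\prec\bigcup_{i\in I_k}u_i,\qquad w_k\cup\{m_k\}\prec S_k\cup\Xi_k,\qquad u_k\prec F_k\cup\Xi. \tag{2.7}$$

**Step 2: the process.** Let $\ell(k)=\max I_k$. Then $F_k$ depends only on $x_1,\dots,x_{\ell(k)}$, and $m_k$ depends only on these points and $x_k$. Let $b_{p+2},\dots,b_n$ be independent fair bits, independent of $\mathbf x$. We impose the constraint $m_k=0$ at time $\ell(k)$ if $b_k=1$, and at time $k$ if $b_k=0$.

For $p+1\le v\le n$, let $P_v$ be the orthogonal projection onto the subspace of $H$ cut out by the constraints imposed up to time $v$. Let $G_v$ be the event that all landmark simplices $I_k$ with $\ell(k)\le v$ have width at least $h$. On $G_v$, put
$$\mathcal A_v=\Xi\cup\bigcup_{\ell(k)\le v}F_k,\qquad \Psi_v=\Phi(P_v\mathcal A_v),$$
and put $\Psi_v=0$ off $G_v$. We will prove that, for a suitable $q$,
$$\mathbb E\Psi_v\le\mathbb E\Psi_{v-1},\qquad v\ge p+2. \tag{2.8}$$

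**Step 3: loss and gain at time $v$.** Let $Z=\{z:\ell(z)=v\}$. Condition on all points and bits except those indexed by $\{v\}\cup Z$. We may assume that $G_{v-1}$ holds, since otherwise $\Psi_{v-1}=\Psi_v=0$.

Let $P$ be the projection defined by the constraints imposed up to time $v-1$, leaving out $m_v=0$. Let $N=\bigcup_{z\in Z}I_z\setminus\{v\}$. For $a\in N$ put $r_a=u_a-F_v(x_a)$, and define
$$\mathcal D=S_v\cup\Xi_v\cup\bigcup_{a\in N}r_a.$$
The conditioning fixes $P$, $\mathcal A_{v-1}$ and $\mathcal D$. Since $F_i\subset\mathcal A_{v-1}$ for all $i\le v$, (2.7) gives $u_i\prec\mathcal A_{v-1}$ for $i\le v$, and hence $\mathcal D\prec\mathcal A_{v-1}$.

Suppose that $G_v$ holds. For $z\in Z$, the affine map $F_z-F_v$ takes the value $w_v$ at $x_v$ and the value $r_a$ at $x_a$, for $a\in I_z\setminus\{v\}$. Therefore
$$\widetilde{\mathcal D}:=\bigcup_{z\in Z}(F_z-F_v)\prec\mathcal D\prec\mathcal A_{v-1}.$$
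Also $\mathcal A_v\subset\mathcal A_{v-1}\cup(\mathcal R+\widetilde{\mathcal D})$, where $\mathcal R$ consists of the $p(p+1)$ coefficients of $F_v$. As $P_v=P_vP$, parts (c) and (a) of Lemma 2.5 give
$$\Psi_v\le\Phi(P_v\mathcal A_{v-1})+\eta\,\Phi(P\mathcal D),\qquad \eta=qL^q\big(4\log(2L)+2p(p+1)\big). \tag{2.9}$$

Define $\mathcal M=\{m_v\}\cup\{m_z:z\in Z,\ b_z=1\}$ on $G_v$, and $\mathcal M=\mathcal D$ off $G_v$. In both cases $\mathcal M\prec\mathcal A_{v-1}$, and $\mathcal M$ does not depend on $b_v$. We claim that
$$\Psi_v-\Psi_{v-1}\le\eta\,\Phi(P\mathcal D)-(1-b_v)L^{-q}\,\Phi(P\mathcal M). \tag{2.10}$$
There are three cases.

- If $b_v=1$, then either $\Psi_v=0$, or (2.9) holds and $\Phi(P_v\mathcal A_{v-1})\le\Psi_{v-1}$.
- If $b_v=0$ and $G_v$ holds, then $P_{v-1}=P$, and $P_v$ is $P$ followed by the projection onto $(P\mathcal M)^\perp$. Combine (2.9) with Lemma 2.5(b).
- If $b_v=0$ and $G_v$ fails, then $\Psi_v=0$, while $\Psi_{v-1}=\Phi(P\mathcal A_{v-1})\ge L^{-q}\Phi(P\mathcal M)$ by Lemma 2.5(a).

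**Step 4: the expected gain.** Under the same conditioning, we show that
$$\Phi(P\mathcal D)\le2\cdot9^pL^q\ \mathbb E\,\Phi(P\mathcal M). \tag{2.11}$$

Represent each coordinate of $x_k$, for $k\in\{v\}\cup Z$, as its quantile function evaluated at an independent uniform variable on $(0,1)$. Shift that variable by $0$, $1/3$ or $2/3$, modulo $1$. This produces three copies of the coordinate, all with the same law. They are at least $h/3$ apart, because the distribution function is $(1/h)$-Lipschitz.

We obtain a product grid $\{x_k^\theta:\theta\in\{0,1,2\}^p\}$ in the unit ball, each point of which has the law of $x_k$. By Lagrange interpolation in each variable, every coefficient of a quadratic polynomial is a combination of its values on this grid, with weights of absolute sum at most $h^{-C}$.

For $\theta,\theta'\in\{0,1,2\}^p$ and $b\in\{0,1\}$, let $\mathcal M^{\theta,\theta',b}$ be the family $\mathcal M$ computed from $x_v^\theta$, $(x_z^{\theta'})_{z\in Z}$ and $(b_z+b\bmod2)_{z\in Z}$. These $2\cdot9^p$ families all have the law of $\mathcal M$. Let $\mathcal U$ be their union. By Lemma 2.5(a), (2.11) follows once we show that $\mathcal D\prec\mathcal U$ almost surely.

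If $G_v$ fails for some $\theta$, then $\mathcal D\subset\mathcal U$. Otherwise $\mathcal U$ contains $m_v$ for every $\theta$. Thanks to the two values of $b$, it also contains $m_z$ for every $z\in Z$ and every $(\theta,\theta')$. Interpolating the polynomial (2.6) for node $v$ over $\theta$ gives
$$S_v\cup\Xi_v\prec\mathcal U.$$
Let a superscript $\theta$ mark quantities computed from $x_v^\theta$. By (2.7), $w_v^\theta\prec\mathcal U$. For fixed $\theta$, interpolating (2.6) for node $z$ over $\theta'$ gives $S_z^\theta\prec\mathcal U$.

Now take $a\in I_z\setminus\{v\}$ and put $\zeta=x_v^\theta-x_a$. Both $v$ and $a$ are landmarks of $z$, so
$$\zeta^\top S_z^\theta\,\zeta=\langle\zeta,\,u_v^\theta-u_a\rangle=\langle\zeta,w_v^\theta\rangle+\zeta^\top S_v\zeta-\langle\zeta,r_a\rangle.$$
Thus $\langle x_v^\theta-x_a,r_a\rangle\prec\mathcal U$ for every $\theta$. The vector $r_a$ does not depend on $\theta$. Taking differences between grid points that differ in a single coordinate gives $r_a\prec\mathcal U$. This proves $\mathcal D\prec\mathcal U$, and with it (2.11).

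By (2.10) and (2.11), the conditional expectation of $\Psi_v-\Psi_{v-1}$ is at most
$$\Big(\eta-\frac1{4\cdot9^pL^{2q}}\Big)\Phi(P\mathcal D).$$
Choose $q=c/\log(1/h)$, with $c$ so small that $q\le1/2$, $L^q\le2$ and $\eta\le1/(16\cdot9^p)$. Then (2.8) holds.

**Step 5: conclusion.** By (2.3), $\mathcal A_{p+1}\prec\Xi$. Hence
$$\mathbb E\Psi_n\le\mathbb E\Psi_{p+1}\le L^q|\mathcal E_0|\le2(p+1)n.$$
Work on $G_n=\{\omega(\mathbf x)\ge h\}$ and take a unit vector attaining $s_n$. Subtract a trivial motion from it, so that its affine interpolant on the seed becomes linear and symmetric. The resulting $\mathbf u^*$ satisfies $\|\mathbf u^*\|\ge1$. Define $\xi^*_{ij}=\langle x_i-x_j,u_i^*-u_j^*\rangle$ on $\mathcal E_0$, so that $\|\xi^*\|\le s_n$.

Uniqueness in (2.3) and (2.5) shows inductively that $u_k(\xi^*)=u_k^*$ and $m_k(\xi^*)=0$. Thus $P_n\xi^*=\xi^*$, and for every $a\in\mathcal A_n$,
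$$|\langle a,\xi^*\rangle|\le\|P_na\|\,s_n\le\Psi_n^{1/q}s_n.$$
Since $u_k\prec\mathcal A_n$ for all $k$, we get $1\le\|\mathbf u^*\|\le\sqrt{pn}\,L\,\Psi_n^{1/q}s_n$. So $s_n^{-q}\le2(pn)^{q/2}\Psi_n$ on $G_n$, and taking expectations completes the proof. ∎

## 3 Perturbation bound for stress minimization

As in [4], stability of the algorithm can be transferred to the minimizers of the stress. The resulting bound needs no restriction on the noise.

**Theorem 3.1.** *Let $\mathbf x$ satisfy $\omega(\mathbf x)\ge h$ and lie outside the exceptional set of Theorem 2.1. For every noise $\varepsilon$, every minimizer $\mathbf y^*$ of the stress satisfies*
$$\operatorname{dist}(\mathbf y^*,\mathbf x)^2\le36\,n^3K^2\,\|\varepsilon\|^2.$$
*If $\|\varepsilon\|\le1/(2K)$, the constant can be replaced by $16A_*(\mathbf x)$.*

*Proof.* Put $\varepsilon'=f_n(\mathbf y^*)-f_n(\mathbf x)$. The stress of $\mathbf y^*$ is at most that of $\mathbf x$, so $\|\varepsilon'\|\le2\|\varepsilon\|$.

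Suppose that $\|\varepsilon'\|\le1/K$, and run the refitted procedure on the exact distances of $\mathbf y^*$. These data have the form (1.1) with noise $\varepsilon'$, so by Lemma 2.2 each lateration has a unique solution. Classical scaling reproduces the seed of $\mathbf y^*$ up to congruence. Inductively, the next point of $\mathbf y^*$ has zero residual in (1.2) and is therefore the one selected, and the update (2.1) is zero. The output is thus congruent to $\mathbf y^*$. Theorem 2.1 with $\gamma=1$ gives
$$\operatorname{dist}(\mathbf y^*,\mathbf x)^2\le4A_*\|\varepsilon'\|^2\le16A_*\|\varepsilon\|^2.$$

Suppose instead that $\|\varepsilon'\|>1/K$. Every edge of $\mathbf y^*$ has length at most $2+\|\varepsilon'\|$, and the graph is connected. Translating $y_1^*$ to the origin gives
$$\operatorname{dist}(\mathbf y^*,\mathbf x)\le n^{3/2}(2+\|\varepsilon'\|)\le3n^{3/2}K\|\varepsilon'\|\le6n^{3/2}K\|\varepsilon\|.\qquad∎$$

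## 4 Lower bounds

We use the following observation twice. Suppose $\mathbf u$ vanishes on a seed of width at least $h$. A trivial motion is affine, so its size on the unit ball is at most $C/h$ times its size on the seed. It follows that
$$\min_{\boldsymbol\tau\in\mathcal T(\mathbf x)}\|\mathbf u-\boldsymbol\tau\|\ge ch\max_k\|u_k\|,\qquad s_n\le\frac{C\|J_n(\mathbf x)\mathbf u\|}{h\max_k\|u_k\|}. \tag{4.1}$$
Let $o_0,o_1,o_2$ be the vertices of an equilateral triangle of side $1/2$ centered at the origin, with indices taken modulo $3$. All cubes below are axis-parallel and consist of configurations in the unit ball, so the uniform law on a cube of side $h$ is $h$-diffuse.

We first show that, for fixed $\delta$, no method can improve the order of the exponent in Theorem 2.1.

**Proposition 4.1.** *For all $h\le c$ and $n\ge2p+3$, there are a lateration graph on $n$ nodes and a cube of side $h$ throughout which $\omega(\mathbf x)\ge h$ and $A_*(\mathbf x)\ge n^{c\log(1/h)}$.*

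*Proof.* Take a complete $(p+1)$-ary tree of depth $D$. The landmarks of an internal node are its children, and the landmarks of a leaf are the seed. Choose $D$ as large as $n$ allows, so that $D\ge\max\{1,c\log n\}$. Any leftover nodes are placed near the origin, with the seed as landmarks. Listing the seed first and then the tree by decreasing depth shows that this is a lateration graph.

Regard the seed nodes as siblings at depth $D+1$. Fix a simplex $a_0,\dots,a_p$ of width $1+\sqrt p$. A node at depth $j$ with rank $i$ among its siblings ranges over the cube of side $h$ centered at $o_j+ha_i$. Then $\omega(\mathbf x)\ge h$.

Let $\nu_j$ be a unit vector in the plane of the triangle, orthogonal to $o_j-o_{j+1}$. If $k$ has depth $j\le D$ and $i\in I_k$, then
$$|\langle x_k-x_i,\nu_j\rangle|\le Ch,\qquad|\langle x_k-x_i,\nu_{j+1}\rangle|\ge c.$$
Set $u_k=t_k\nu_j$ for a tree node $k$ at depth $j$, and $u_k=0$ off the tree. Take $t_k=1$ at the root, and for each child $i$ of $k$ take
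$$t_i=t_k\,\frac{\langle x_k-x_i,\nu_j\rangle}{\langle x_k-x_i,\nu_{j+1}\rangle}.$$
Then $J_n(\mathbf x)\mathbf u$ vanishes except on the $(p+1)^{D+1}$ edges between the leaves and the seed, where its entries are at most $(Ch)^{D+1}$ in absolute value. By (4.1), $s_n\le(Ch)^D\le h^{D/2}$ for small $h$. Hence $A_*\ge h^{-D}$. ∎

The next example shows that both the refitting and the exceptional set are needed.

**Proposition 4.2.** *There is $h>0$, depending only on $p$, with the following property. For every $n\ge4p+3$, there are a lateration graph on $n$ nodes and a cube $Q$ of side $h$, on which $\omega\ge h$, such that:*

(i) *at every $\mathbf x\in Q$ in general position, plain sequential lateration can satisfy (1.3) only if $A\ge c\,2^n$, whatever starting clique and order it uses;*

(ii) *some $\mathbf x\in Q$ in general position has $A_*(\mathbf x)\ge c\,4^n$.*

*Proof.* The nodes are the seed, three groups $B_0,B_1,B_2$ of $p$ nodes each, and a chain $z_0,\dots,z_D$ with $D=n-4p-2$. The groups and $z_0$ have the seed as landmarks. Together with the seed, they form the *core*. For $j\ge1$, the landmarks of $z_j$ are $z_{j-1}$ and the group $B_j$, with group indices modulo $3$.

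Choose vectors $\mu_j$, periodic modulo $3$, such that
$$\langle o_j-o_{j-1},\mu_j\rangle=1,\qquad\langle o_{j+1}-o_j,\mu_j\rangle=2. \tag{4.2}$$
Define $\mathbf x^\circ$ as follows. The seed is a fixed nondegenerate simplex near the origin, and $z_j$ is at $o_j$. The group $B_j$ consists of $p$ affinely independent points near $o_j$ in the hyperplane $o_j+\mu_j^\perp$. Only four distinct landmark simplices occur, and all are nondegenerate. For small $h$, independent of $n$, we therefore have $\omega\ge h$ on the cube $Q$ of side $h$ centered at $\mathbf x^\circ$.

(ii) Put $u_{z_j}=2^j\mu_j$, and $u_k=0$ elsewhere. By (4.2), $J_n(\mathbf x^\circ)\mathbf u$ vanishes except on the edges from $z_0$ to the seed, where it is bounded. By (4.1), $s_n\le C2^{-n}$ at $\mathbf x^\circ$. Since $s_n$ is continuous on $Q$ and general position is dense, the claim follows.

(i) No $z_j$ with $j\ge1$ lies in a triangle, so the starting clique is in the core. Among $z_j,\dots,z_D$, only $z_j$ has $p+1$ neighbors outside this set. In any complete run it is therefore embedded first among them, and from exactly $z_{j-1}$ and $B_j$. In particular, core nodes are embedded from core nodes only.

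Let $\mu_j'=\mu_j+O(h)$ be normal to the hyperplane through the latent points of $B_j$. Take exact data, except that the distances from $z_0$ to the seed are those of the point $x_{z_0}+t\mu_0'$. Then $\|\varepsilon\|\le Ct$. For small $t$, the modified core is in general position and is reproduced exactly, up to a rigid transformation that we undo.

With $p+1$ landmarks, (1.2) has zero residual and its solution is smooth in the landmarks. The output is thus $\mathbf x+t\mathbf u+O(t^2)$, where $u_{z_0}=\mu_0'$ and $\mathbf u$ vanishes on the rest of the core. Differentiating the equations for $z_j$ shows that $\langle x_{z_j}-x_i,\,u_{z_j}-u_i\rangle$ is the same for all its landmarks $i$.

Comparing the landmarks in $B_j$ gives $u_{z_j}=\kappa_j\mu_j'$ for a scalar $\kappa_j$. Comparing any $a\in B_j$ with $z_{j-1}$ gives
$$\kappa_j\,\langle x_a-x_{z_{j-1}},\mu_j'\rangle=\kappa_{j-1}\,\langle x_{z_j}-x_{z_{j-1}},\mu_{j-1}'\rangle.$$
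By (4.2), the two inner products are $1+O(h)$ and $2+O(h)$. Hence $\kappa_D\ge(3/2)^D$ for small $h$. Letting $t\downarrow0$ and using (2.2) and (4.1), we obtain $A\ge c(9/4)^D\ge c\,2^n$. ∎

## 5 Discussion

The exponential constant in [4] has two separate causes. Plain sequential lateration never uses a new distance to correct an old position, and this can be exponentially costly on almost all of a cube of configurations. There are also configurations at which every method is exponentially sensitive, but Lemma 2.3 shows that they are rare. Once the first cause is repaired and the second is set aside, the worst constant over all lateration graphs is $n^{\Theta(\log(1/h))}$ for small $h$.

Some questions remain. For independent uniform points in a fixed box, the thinnest landmark simplex can have polynomially small width. Corollary 2.4 then gives $n^{O(\log n)}$, and we do not know whether a polynomial bound holds for every graph. We have not shown that the noise tolerance $1/K$ is optimal, and our constant $C$ grows exponentially with $p$. Finally, refitting all earlier points at each stage is much slower than plain lateration, and it would be useful to know whether occasional or local refits suffice.
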